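# A Sharp Pythagorean Inequality for Flip-Flop QR Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flip-flop QR improves a partial QR factorization with trailing block $R_{22}$ by one partial LQ factorization, or *flip*. Feng, Xiao and Gu showed that it underestimates the fourth power of each leading singular value by at most $2\|R_{22}\|_2^4$. We ask what $R_{22}$ alone guarantees after $q$ flips. The answer is a Pythagorean inequality with exponent $2q+2$ and constant one, valid both for individual singular values and in the Schatten $(2q+2)$-norm. It needs no assumption on the pivots or on spectral gaps, and neither the exponent nor the constant can be improved. We also determine exactly how large a singular value can be, given its computed approximation and $\|R_{22}\|_2$. The Schatten bound is a case of a reverse pinching inequality, which holds for a smooth function $\varphi$ with $\varphi'>0$ if and only if $(1/\varphi')'''\le0$.

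## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, and let $A_k$ be its rank-$k$ truncated singular value decomposition (SVD). All lists of singular values are padded with zeros. We write $\|A\|_2=\sigma_1$ for the spectral norm and $\|A\|_{S_p}=(\sum_j\sigma_j^p)^{1/p}$ for the Schatten $p$-norm. The truncated SVD is the benchmark for low-rank approximation in all of these norms.

**Theorem 1.1** (Eckart–Young–Mirsky, see [3]). *For $p\ge1$,*
$$\min_{\operatorname{rank}C\le k}\|A-C\|_2=\sigma_{k+1},\qquad \min_{\operatorname{rank}C\le k}\|A-C\|_{S_p}^p=\sum_{j>k}\sigma_j^p,$$
*and $A_k$ attains both minima.*

Stewart's QLP decomposition [16] is a cheaper substitute, obtained from a pivoted QR factorization followed by an LQ factorization. Duersch and Gu [5] developed a fast truncated version, and Feng, Xiao and Gu [6] analyzed a variant called Flip-Flop SRQR. Their analysis rests on two inequalities:
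$$\sigma_j^4\le\hat\sigma_j^4+2\|R_{22}\|_2^4,\qquad \|A-\hat A_k\|_2^4\le\sigma_{k+1}^4+2\|R_{22}\|_2^4. \tag{1}$$
Here $R_{22}$ is the trailing block after $l\ge k$ steps of QR, the $\hat\sigma_j$ are the computed singular values, and $\hat A_k$ is the computed rank-$k$ approximation.

The bounds (1) involve no gap, angle or dimension. Before the flip, bounds of this kind hold with squares, by the Pythagorean theorem. One flip turns the squares into fourth powers. This raises a question: *what exactly does the first trailing block guarantee after $q$ flips?*

Let $A^{(q)}$ be the approximation after $q$ flips, with singular values $\hat\sigma_j$, and put $p=2q+2$. In this paper we prove that, for every matrix and every choice of pivots,
$$\|A\|_{S_p}^p\le\|A^{(q)}\|_{S_p}^p+\|R_{22}\|_{S_p}^p,\qquad \sigma_j^p\le\hat\sigma_j^p+\|R_{22}\|_2^p. \tag{2}$$
For any larger $p$, both inequalities fail whatever constant multiplies the last term.

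The first inequality bounds the *total* error $\sum_{j\le l}(\sigma_j^p-\hat\sigma_j^p)$ by the amount by which $\|R_{22}\|_{S_p}^p$ exceeds the optimal rank-$l$ error. This bound is asymptotically exact for good starting subspaces, and it also controls truncation at every rank $k\le l$. The second inequality follows from an exact formula for the largest possible $\sigma_j$. For one flip, that formula gives the optimal form of both bounds in (1).

The rest of the paper has four sections and an appendix. Section 2 recalls the factorization, earlier bounds, and a theorem of Heinävaara that our proof uses. Section 3 defines the repeated factorization and proves the bounds. Section 4 gives extremal examples, and Section 5 concludes. The appendix proves one residual estimate.

## 2 Preliminaries and Background

### 2.1 Partial QR and Flip-Flop SRQR

After $l$ steps, a QR factorization with column pivoting has the form
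$$A\Pi=\begin{pmatrix}Q_1&Q_2\end{pmatrix}\begin{pmatrix}R_{11}&R_{12}\\&R_{22}\end{pmatrix},\qquad Q_1\in\mathbb R^{m\times l}.$$
It yields the approximation $A^{(0)}=Q_1Q_1^TA$, whose residual has singular values
$$\rho_j=\sigma_j(A-A^{(0)})=\sigma_j(R_{22}).$$
Spectrum-revealing QR (SRQR) [19] chooses the pivots so that $\rho_1=\tau\sigma_{l+1}$ with $\tau=O(\sqrt{l(n-l)})$; see [6]. Flip-Flop SRQR then projects the rows of $A$ onto the row space of $A^{(0)}$ and truncates the result.

Our results use only that $Q_1$ has orthonormal columns. For a general such $Q_1$, read $R_{22}$ as $Q_2^TA$.

### 2.2 Earlier Error Bounds

Repeated flips amount to the block QR algorithm, or equivalently to subspace iteration. Mathias and Stewart [13], Chandrasekaran and Ipsen [4], and Huckaby and Chan [11] studied its convergence in terms of gaps between singular values. Bounds for randomized subspace iteration [7, 8, 14, 18] depend on the position of the starting subspace relative to the singular vectors, or on its distribution. Nakatsukasa and Tang [15] compare eigenvalue extraction methods in terms of the angle to the dominant subspace. Perturbation bounds for block matrices [12] use the current off-diagonal block, and they are quadratic only in the presence of a gap.

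The exponent $2q+2$ is the familiar asymptotic order of subspace iteration. What is new in (2) is that this order holds unconditionally, with constant one, in terms of $R_{22}$ alone. Beyond the case of squares, (1) is the only earlier result of this form that we know of.

### 2.3 Compressions and Trace Functions

For a symmetric matrix $K$ and a subspace $\mathcal X$ with orthonormal basis $X$, write $K_{\mathcal X}=X^TKX$ for the compression of $K$ to $\mathcal X$. Its eigenvalues do not depend on the basis. For convex $\varphi$, the classical pinching inequality [3] states that
$$\operatorname{tr}\varphi(K_{\mathcal X})+\operatorname{tr}\varphi(K_{\mathcal X^\perp})\le\operatorname{tr}\varphi(K).$$
In particular, for $p\ge2$ and any orthogonal projector $P$,
$$\|PA\|_{S_p}^p+\|(I-P)A\|_{S_p}^p\le\|A\|_{S_p}^p. \tag{3}$$
The first inequality in (2) goes in the opposite direction.

We write $n_+(K)$ for the number of positive eigenvalues of $K$. The divided difference of $u$ is $u[x,y]=(u(x)-u(y))/(x-y)$, with $u[x,x]=u'(x)$. In an eigenbasis of $K$, the derivative of $u(K)$ in a symmetric direction $H$ has entries $u[\lambda_i,\lambda_j]H_{ij}$. This is the Daleckii–Krein formula [3].

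The one non-classical result we need is the following.

**Theorem 2.1** (Heinävaara [9, Theorem 1.0.4]; see also [10, Corollary 1.2]). *Let $f$ be smooth on an open interval $J$, with $f''''\ge0$. Let $K$ and $B$ be Hermitian, with the spectrum of $K$ in $J$. Then $t\mapsto\operatorname{tr}f(K+tB)$ has nonnegative fourth derivative at $t=0$.*

## 3 Repeated Flip-Flop QR Factorization

### 3.1 The Factorization

For odd $q$, let $P_q$ be the orthogonal projector onto the row space of $A^{(q-1)}$, and set $A^{(q)}=AP_q$. For even $q\ge2$, let $P_q$ project onto the column space of $A^{(q-1)}$, and set $A^{(q)}=P_qA$. We write $\hat\sigma_j=\sigma_j(A^{(q)})$, so that $\hat\sigma_j\le\sigma_j$. The rank-$k$ truncated SVD of $A^{(q)}$ is denoted by $A^{(q)}_k$. The case $q=1$ with SRQR pivots is the method of [6].

> **Algorithm 1** (Repeated Flip-Flop QR)
>
> **Inputs:** Matrix $A$, ranks $k\le l$, number of flips $q\ge1$.
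>
> **Output:** The approximate SVD $A_k^{(q)}$.
>
> 1. Run $l$ steps of a pivoted QR factorization and set $Z_0=Q_1$.
> 2. For $i=1,\dots,q$, let $Z_i$ be an orthonormal basis for the range of $A^TZ_{i-1}$ if $i$ is odd, and of $AZ_{i-1}$ if $i$ is even.
> 3. Set $A^{(q)}=(AZ_q)Z_q^T$ if $q$ is odd, and $A^{(q)}=Z_q(Z_q^TA)$ if $q$ is even.
> 4. Compute the SVD of the factor in parentheses and truncate it to rank $k$.

### 3.2 Complexity Analysis

The truncated QR factorization used in [6] costs about $2mnl$ flops and supplies $Q_1^TA$. Each flip adds one matrix product of the same cost. Apart from pivot selection and lower-order terms, the total is $(2q+2)mnl$ flops.

### 3.3 A Reverse Pinching Inequality

We first derive from Theorem 2.1 a statement about a nilpotent perturbation.

**Lemma 3.1.** *Let*
$$K=\begin{pmatrix}\Theta&C\\C^T&D\end{pmatrix},\qquad E=\begin{pmatrix}0&0\\C^TG&0\end{pmatrix},$$
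*where $K$ is real symmetric with eigenvalues $\lambda_i$ in an open interval $J$, and $G$ is real, positive definite, and commutes with $\Theta$. Let $E_{ij}$ be the entries of $E$ in an orthonormal eigenbasis of $K$. If $u$ is smooth and $u'''\le-6\varepsilon$ on $J$ for some $\varepsilon\ge0$, then*
$$\sum_{i,j}u[\lambda_i,\lambda_j]E_{ij}E_{ji}\le-\varepsilon\operatorname{tr}\big((C^TGC)^2\big). \tag{4}$$

*Proof.* Since $E^2=0$, the left side for $u(x)=x^3$ is
$$\sum_{i,j}(\lambda_i^2+\lambda_i\lambda_j+\lambda_j^2)E_{ij}E_{ji}=\operatorname{tr}(KEKE)=\operatorname{tr}\big((C^TGC)^2\big).$$
Adding $\varepsilon x^3$ to $u$ therefore reduces the claim to the case $\varepsilon=0$.

We may also assume that $u$ is a polynomial. To see this, take a compact subinterval of $J$ with the spectrum in its interior. Approximate $u'''$ uniformly there by nonpositive polynomials, and integrate three times.

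With $\mathrm i=\sqrt{-1}$ and $t$ real, define
$$B=\begin{pmatrix}0&\mathrm iG^{1/2}C\\-\mathrm iC^TG^{1/2}&0\end{pmatrix},\qquad L=\begin{pmatrix}I+\mathrm itG^{1/2}&0\\0&I\end{pmatrix}.$$
The matrix $B$ is Hermitian and $L$ is invertible. Because $G$ commutes with $\Theta$,
$$L^{-1}(K+tB)L=\begin{pmatrix}\Theta&C\\C^T(I+t^2G)&D\end{pmatrix}=K+t^2E.$$
Let $f$ be a polynomial with $f'=u$. Then
$$\operatorname{tr}f(K+tB)=\operatorname{tr}f(K+t^2E).$$
The coefficient of $t^4$ on the left is nonpositive, by Theorem 2.1 applied to $-f$.

On the right, a monomial $x^r$ contributes $\frac r2\sum_{a+b=r-2}\operatorname{tr}(K^aEK^bE)$ to that coefficient. By linearity, the coefficient equals $\frac12\sum_{i,j}u[\lambda_i,\lambda_j]E_{ij}E_{ji}$. ∎

The next theorem shows that pinching reverses when one of the two subspaces is filtered by $\varphi'(K)^{1/2}$.

**Theorem 3.1.** *Let $\varphi$ be smooth on an open interval $J$, with $w=\varphi'>0$. The inequality*
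$$\operatorname{tr}\varphi(K)\le\operatorname{tr}\varphi\big(K_{w(K)^{1/2}\mathcal X}\big)+\operatorname{tr}\varphi\big(K_{\mathcal X^\perp}\big) \tag{5}$$
*holds for all real symmetric $K$ with spectrum in $J$ and all subspaces $\mathcal X$ if and only if $u=1/w$ satisfies $u'''\le0$ on $J$.*

*Proof.* Suppose first that $u'''\le0$. Fix $\mathcal X$ and a matrix $K_0$ with spectrum in $[\alpha,\beta]\subset J$. Shrink $J$ to a bounded neighborhood of $[\alpha,\beta]$ whose closure lies in the original interval. Replace $u$ by $u-\varepsilon x^3$, which is still positive for small $\varepsilon>0$, and change $\varphi$ accordingly, keeping $\varphi(\alpha)$ fixed. Both sides of (5) are continuous as $\varepsilon\to0$, so we may assume that $u'''\le-6\varepsilon<0$.

The idea is to minimize the middle trace in (5) while holding the other two fixed. Put
$$F(K)=\operatorname{tr}\varphi\big(K_{w(K)^{1/2}\mathcal X}\big),$$
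and consider the compact set of symmetric matrices
$$\mathcal K=\{K:\ \alpha I\preceq K\preceq\beta I,\ \ K_{\mathcal X^\perp}=(K_0)_{\mathcal X^\perp},\ \ \operatorname{tr}\varphi(K)=\operatorname{tr}\varphi(K_0)\}.$$
We will show that every minimizer of $F$ on $\mathcal K$ leaves $\mathcal X$ invariant.

*Step 1: a flow that preserves $\mathcal K$.* Let $X$ be a basis of $\mathcal X$. For symmetric $K$ with spectrum in $J$, define
$$T=u(K)^{1/2},\qquad U=w(K)^{1/2}X\big(X^Tw(K)X\big)^{-1/2},\qquad\Theta=U^TKU,$$
$$S=Uw(\Theta)U^T,\qquad E=(KU-U\Theta)w(\Theta)U^T,\qquad H=T(E+E^T)T.$$
Then $U$ is an orthonormal basis of $w(K)^{1/2}\mathcal X$, the columns of $TU$ span $\mathcal X$, and $F(K)=\operatorname{tr}\varphi(\Theta)$. Moreover,
$$U^TE=0,\qquad SE=0,\qquad\operatorname{tr}E=0,\qquad E-E^T=KS-SK. \tag{6}$$
The matrix $H$ depends smoothly on $K$, so the equation $\dot K=-H(K)$ has local solutions. We check that they preserve the three constraints defining $\mathcal K$ in forward time.

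- If $v\in\mathcal X^\perp$, then $U^TTv=0$ and hence $ETv=0$. Thus $H_{\mathcal X^\perp}=0$, and $K_{\mathcal X^\perp}$ is constant.
- The derivative of $\operatorname{tr}\varphi(K)$ is $-\operatorname{tr}(w(K)H)=-2\operatorname{tr}E=0$.
- If $Ke=\lambda e$, then
$$e^THe=2u(\lambda)\,(U^Te)^T(\lambda I-\Theta)w(\Theta)(U^Te).$$
This is nonnegative for $\lambda=\lambda_{\max}(K)$. The right derivative of $\lambda_{\max}(K)$ is the maximum of $-e^THe$ over the corresponding unit eigenvectors, so $\lambda_{\max}(K)$ is nonincreasing. Likewise, $\lambda_{\min}(K)$ is nondecreasing.

*Step 2: the derivative of $F$.* We claim that
$$dF[H]=-2\sum_{i,j}u[\lambda_i,\lambda_j]E_{ij}E_{ji}, \tag{7}$$
with entries taken in an orthonormal eigenbasis of $K$.

Since $F$ does not depend on the basis of $\mathcal X$, we may use $Y=TU$ and hold it fixed while differentiating. Then $F=\operatorname{tr}\varphi(M^{-1/2}NM^{-1/2})$, where $M=Y^Tw(K)Y$ and $N=Y^TKw(K)Y$. At the given point, $M=I$ and $N=\Theta$.

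Let $W$ be the derivative of $w(K)$ in the direction $H$. Then $dM=Y^TWY$ and $dN=Y^T(Hw(K)+KW)Y$, so
$$\begin{aligned}dF[H]&=\operatorname{tr}\big(w(\Theta)(dN-\Theta\,dM)\big)\\&=\operatorname{tr}\big(w(\Theta)Y^THw(K)Y\big)+\operatorname{tr}\big(w(\Theta)(Y^TK-\Theta Y^T)WY\big)\\&=\operatorname{tr}\big(Su(K)E\big)+\operatorname{tr}\big(E^TTWT\big).\end{aligned}$$
The last line uses $E^TU=0$. By the Daleckii–Krein formula,
$$(TWT)_{ij}=u(\lambda_i)u(\lambda_j)\,w[\lambda_i,\lambda_j](E_{ij}+E_{ji})=-u[\lambda_i,\lambda_j](E_{ij}+E_{ji}).$$
By (6), we have $SE=0$ and $(\lambda_i-\lambda_j)S_{ij}=E_{ij}-E_{ji}$. Therefore
$$\operatorname{tr}\big(Su(K)E\big)=\sum_{i,j}\big(u(\lambda_i)-u(\lambda_j)\big)S_{ij}E_{ij}=\sum_{i,j}u[\lambda_i,\lambda_j](E_{ij}-E_{ji})E_{ij}.$$
When the two traces are added, the terms $E_{ij}^2$ cancel, which proves (7).

*Step 3: the minimizer.* Let $K$ minimize $F$ on $\mathcal K$. In an orthonormal basis that begins with $U$, the matrices $K$ and $E$ have the form in Lemma 3.1, with $G=w(\Theta)$. By (4) and (7), the flow starting at $K$ satisfies
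$$\frac{dF}{dt}\Big|_{t=0}\le-2\varepsilon\operatorname{tr}\big((C^TGC)^2\big).$$
The flow stays in $\mathcal K$, so minimality forces $C=0$. Thus $\operatorname{range}(U)$ is invariant under $K$, and $\mathcal X=\operatorname{range}(TU)=\operatorname{range}(U)$. Consequently,
$$F(K_0)\ge F(K)=\operatorname{tr}\varphi(K)-\operatorname{tr}\varphi(K_{\mathcal X^\perp})=\operatorname{tr}\varphi(K_0)-\operatorname{tr}\varphi\big((K_0)_{\mathcal X^\perp}\big).$$
This is (5).

*The converse.* Take $K=\operatorname{Diag}(a,b)$ with $\delta=b-a>0$, and let $(1,\sqrt s)^T$ span $\mathcal X$. With $\kappa=w(b)/w(a)$, the two compressions in (5) are
$$a+\frac{\delta\kappa s}{1+\kappa s}\qquad\text{and}\qquad b-\frac{\delta s}{1+s}.$$
As $s\to0$, the right side of (5) minus the left side equals
$$s^2w(b)^2\delta\Big(u(b)-u(a)-\tfrac\delta2\big(u'(a)+u'(b)\big)\Big)+O(s^3).$$
By the error formula for the trapezoidal rule, the expression in large parentheses is $-\delta^3u'''(\xi)/12$ for some $\xi\in(a,b)$. If $u'''>0$ somewhere, choosing $a,b$ near that point and $s$ small violates (5). ∎

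For example, $\varphi(x)=e^x$ is admissible. Factor $e^{tK/2}=Q(t)R(t)$ and put $K(t)=Q(t)^TKQ(t)$. This is the Toda flow, the continuous form of the QR algorithm [17]. For any partition into two diagonal blocks, (5) gives
$$\operatorname{tr}e^K\le\operatorname{tr}e^{K_{11}(1)}+\operatorname{tr}e^{K_{22}(0)}.$$

### 3.4 Quality Analysis of Repeated Flip-Flop QR

From now on $q\ge1$, $K=AA^T$ and $\mathcal X=\operatorname{range}(Q_1)$. The eigenvalues of $K_{\mathcal X^\perp}$ are the $\rho_j^2$. For real $s\ge0$, let $\theta_1^{(s)}\ge\theta_2^{(s)}\ge\cdots$ be the eigenvalues of the compression of $K$ to $K^{s/2}\mathcal X$, padded with zeros. Here $K^0=I$. We start with a standard description of subspace iteration.

**Lemma 3.2.** *For $a\ge0$, the number of $\theta_j^{(s)}$ exceeding $a$ is $n_+\big(Q_1^TK^s(K-aI)Q_1\big)$. Moreover, $\theta_j^{(s)}\le\theta_j^{(q)}=\hat\sigma_j^2$ for $0\le s\le q$.*

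*Proof.* The count follows from Sylvester's law of inertia, since the columns of $K^{s/2}Q_1$ span the subspace.

For even $q$, the range of $P_q$ is $K^{q/2}\mathcal X$, so $\hat\sigma_j^2=\theta_j^{(q)}$. For odd $q$, it is the range of $Z=A^TK^{(q-1)/2}Q_1$, and
$$Z^T(A^TA-aI)Z=Q_1^TK^q(K-aI)Q_1.$$
Hence the $\hat\sigma_j^2$ and the $\theta_j^{(q)}$ have the same counting function.

Finally, $x^q(x-a)\ge a^{q-s}x^s(x-a)$ for $x\ge0$ and $a>0$. The count for $q$ is therefore at least the count for $s$. ∎

We can now bound the total error. Define the *excess* of the initial factorization over the best rank-$l$ approximation by
$$\Delta_p=\|R_{22}\|_{S_p}^p-\|A-A_l\|_{S_p}^p\ \ge0.$$

**Theorem 3.2.** *For $2\le p\le2q+2$,*
$$\|A\|_{S_p}^p\le\|A^{(q)}\|_{S_p}^p+\|R_{22}\|_{S_p}^p. \tag{8}$$
*Equivalently,*
$$\sum_{j=1}^l\big(\sigma_j^p-\hat\sigma_j^p\big)\le\Delta_p. \tag{9}$$
*For every $k\le l$, the truncated approximation satisfies*
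$$\|A-A_k^{(q)}\|_{S_p}^p\le\|A-A_k\|_{S_p}^p+\Delta_p,\qquad\|A-A_k^{(q)}\|_2^p\le\sigma_{k+1}^p+\Delta_p. \tag{10}$$

*Proof.* Put $s=p/2-1\in[0,q]$ and $\varphi(x)=x^{s+1}/(s+1)$ on $(0,\infty)$. Then $u(x)=x^{-s}$ satisfies $u'''\le0$. Apply Theorem 3.1 to $K+\eta I$ and let $\eta\downarrow0$.

For $s>0$, the subspace $(K+\eta I)^{s/2}\mathcal X$ converges to $K^{s/2}\mathcal X\oplus(\mathcal X\cap\ker K)$. The second summand contributes only zero eigenvalues. For $s=0$, the subspace is $\mathcal X$. In both cases,
$$\sum_j\sigma_j^p\le\sum_j\big(\theta_j^{(s)}\big)^{p/2}+\sum_j\rho_j^p.$$
Lemma 3.2 now gives (8), and (9) is a rearrangement.

To pass from singular values to residuals we use pinching, as in [2]. The matrix $A_k^{(q)}$ has the form $PA$ or $AP$ for an orthogonal projector $P$. By (3),
$$\|A-A_k^{(q)}\|_{S_p}^p\le\|A\|_{S_p}^p-\sum_{j\le k}\hat\sigma_j^p=\|A-A_k\|_{S_p}^p+\sum_{j\le k}\big(\sigma_j^p-\hat\sigma_j^p\big).$$
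All terms in (9) are nonnegative, so the first bound in (10) follows. The second follows from the first, because $\sigma_j(A-A_k^{(q)})\ge\sigma_{k+j}$ for every $j$. ∎

For individual singular values, the worst case can be found exactly. Given $a,b\ge0$, put
$$f(x)=x^q(x-a)(x-b),\qquad f_*=\max_{0\le x\le\min(a,b)}f(x).$$
The polynomial $f$ increases strictly from $0$ to $\infty$ on $[\max(a,b),\infty)$. Let $a\oplus_qb$ be the unique point of that interval at which $f=f_*$.

**Theorem 3.3.** *If $\hat\sigma_i^2\le a$ and $\rho_j^2\le b$, then*
$$\sigma_{i+j-1}^2\le a\oplus_qb. \tag{11}$$
*For all $i,j\ge1$ and $a,b>0$, equality is attained by some $A$ and $Q_1$. Furthermore,*
$$(a\oplus_qb)^{q+1}\le a^{q+1}+b^{q+1}, \tag{12}$$
*so that, for $0<p\le2q+2$,*
$$\sigma_{i+j-1}^p\le\hat\sigma_i^p+\rho_j^p. \tag{13}$$

*Proof.* Let $\mu=a\oplus_qb$, and let $N$ be the number of eigenvalues of $K$ exceeding $\mu$. Choose $c>0$ such that $c^2>f_*$ and $c^2<f(\lambda)$ for each of these eigenvalues $\lambda$. Consider the matrix of order $2m$
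$$\mathcal M=\begin{pmatrix}K^q(K-aI)&cI\\cI&K-bI\end{pmatrix}.$$
It is orthogonally similar to a direct sum, over the eigenvalues $\lambda$ of $K$, of the blocks
$$\begin{pmatrix}\lambda^q(\lambda-a)&c\\c&\lambda-b\end{pmatrix},\qquad\text{with determinant }f(\lambda)-c^2.$$
Every block has a positive eigenvalue. Indeed, its determinant is negative if $\lambda\le\min(a,b)$, and it has a positive diagonal entry otherwise. The blocks with $\lambda>\mu$ are positive definite. Hence $n_+(\mathcal M)\ge m+N$.

By Lemma 3.2, the form $K^q(K-aI)$ is nonpositive on a subspace $\mathcal X_0$ of codimension at most $i-1$ in $\mathcal X$. Similarly, $K-bI$ is nonpositive on a subspace $\mathcal Y_0$ of codimension at most $j-1$ in $\mathcal X^\perp$. Since $\mathcal X_0\perp\mathcal Y_0$, the form $\mathcal M$ is nonpositive on $\mathcal X_0\times\mathcal Y_0$. Counting dimensions gives
$$(m+N)+(m-i-j+2)\le2m.$$
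Thus $N\le i+j-2$, which is (11).

For equality, let $a,b>0$ and choose $\nu\in(0,\min(a,b))$ with $f(\nu)=f_*$. Take
$$K=\operatorname{Diag}(\mu,\nu),\qquad Q_1=\frac1{\sqrt{\mu-\nu}}\begin{pmatrix}\sqrt{\mu-b}\\\sqrt{b-\nu}\end{pmatrix}. \tag{14}$$
Then $Q_2^TKQ_2=b$, and
$$Q_1^TK^q(K-aI)Q_1=\frac{f(\mu)-f(\nu)}{\mu-\nu}=0.$$
So $\rho_1^2=b$, $\hat\sigma_1^2=a$ and $\sigma_1^2=\mu$. For general $i,j$, append $i+j-2$ diagonal entries larger than $\mu$ to $K$, and include exactly $i-1$ of the new coordinate vectors in $\mathcal X$.

Applying (8) with $p=2q+2$ to the example (14) gives $\mu^{q+1}+\nu^{q+1}\le a^{q+1}+b^{q+1}$. This proves (12) when $ab>0$. When $ab=0$, it holds because $a\oplus_qb=\max(a,b)$. Finally, (13) follows from (11), (12) and the monotonicity of $\ell_p$ norms. ∎

For one flip, $f(x)-f_*=(x-\nu)^2(x-\mu)$. Solving $f'(\nu)=0$ and using $\mu=a+b-2\nu$ gives
$$a\oplus_1b=\tfrac13\Big(a+b+2\sqrt{a^2-ab+b^2}\Big).$$

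Our last result bounds the truncated residual using only the spectral norm of $R_{22}$.

**Theorem 3.4.** *Let $k\le l$. After one flip,*
$$\|A-A_k^{(1)}\|_2^2\le\hat\sigma_{k+1}^2\oplus_1\|R_{22}\|_2^2,\qquad\text{and hence}\qquad\|A-A_k^{(1)}\|_2^4\le\hat\sigma_{k+1}^4+\|R_{22}\|_2^4. \tag{15}$$
*After any number $q\ge1$ of flips,*
$$\|A-A_k^{(q)}\|_2^{2q+2}\le\hat\sigma_{k+1}^{2q+2}+\big(3\|R_{22}\|_2\big)^{2q+2}. \tag{16}$$

*Proof.* Write $A_k^{(1)}=AP$, where $P$ projects onto a subspace of $\operatorname{range}(P_1)$. Apply one flip to $Z=A(I-P)$, starting from the same $Q_1$. The row space of $Q_1^TZ$ is $\operatorname{range}(P_1-P)$. Thus $Z^{(1)}=A^{(1)}-A_k^{(1)}$, which has norm $\hat\sigma_{k+1}$. Also $\|Q_2^TZ\|_2\le\|R_{22}\|_2$. Theorem 3.3, applied to $Z$ with $i=j=1$, gives (15).

The proof of (16) is in the appendix. ∎

Inequalities (13) and (15) remove the factor $2$ from both bounds in (1). The residual bounds also replace the unknown $\sigma_{k+1}$ by the computed value $\hat\sigma_{k+1}$, which is no larger. With SRQR pivots, (13) becomes
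$$1-\Big(\frac{\tau\sigma_{l+1}}{\sigma_j}\Big)^{2q+2}\le\Big(\frac{\hat\sigma_j}{\sigma_j}\Big)^{2q+2}\le1\qquad(\sigma_j>0).$$

## 4 Extremal Examples

This section shows by exact examples that (8)–(11), (13) and (15) are sharp.

### 4.1 The Constant and the Exponent

The pair (14) arises from an actual pivoted QR factorization. Take $A=K^{1/2}O$, where $O$ is orthogonal and its first column is proportional to $K^{-1/2}Q_1$. The first column of $A$ is then proportional to $Q_1$. Replace the second column by $r$ copies of itself, each scaled by $r^{-1/2}$. This leaves $AA^T$ unchanged, and for large $r$ column pivoting selects the first column. Call the resulting matrix $A_{a,b}$.

Let $b=1$ and $a\to0$. Then $\sigma_1\ge1=\rho_1$, while $\hat\sigma_1\to0$. So the coefficient of the last term in (8) and (13) cannot be less than one.

Now let $a=1$ and $b\to0$. The maximum of $x^q(b-x)$ on $[0,b]$ is $q^qb^{q+1}/(q+1)^{q+1}$, so
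$$1\oplus_qb=1+\frac{q^q}{(q+1)^{q+1}}\,b^{q+1}\big(1+O(b)\big).$$
For every fixed $p>0$, the difference $\sigma_1^p-\hat\sigma_1^p$ therefore has exact order $\rho_1^{2q+2}$. If $p>2q+2$, its ratio to $\rho_1^p$ is unbounded. Thus (8) and (13) fail for such $p$, even with an arbitrary constant in front of the last term.

Table 1 compares the bounds when $\hat\sigma_j=\|R_{22}\|_2=1$.

| Flips | Bound (1) | Bound (13) | Exact worst case (11) |
|---|---|---|---|
| $q=1$ | $3^{1/4}\approx1.316$ | $2^{1/4}\approx1.189$ | $2/\sqrt3\approx1.155$ |
| $q=2$ | not treated in [6] | $2^{1/6}\approx1.122$ | $\sqrt{(1+\sqrt2)/2}\approx1.099$ |

*Table 1: Upper bounds on $\sigma_j$. The value $2/\sqrt3$ is also known as the norm of triangular truncation on $2\times2$ matrices [1].*

### 4.2 Truncation

Let $A=\operatorname{Diag}(A_{a,b},\gamma)$ with $a<\gamma^2<a\oplus_qb$. Take $l=2$, pivot on the first and last columns, and truncate to $k=1$. The computed singular values are $\gamma$ and $\sqrt a$. Truncation keeps $\gamma$ and leaves all of $A_{a,b}$ in the residual.

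For $q=1$, the first bound in (15) is therefore an equality. For every $q$, the excess error in both parts of (10) is $(a\oplus_qb)^{p/2}-\gamma^p$, while $\Delta_p\le b^{p/2}$. Let $\gamma\downarrow\sqrt a$ and take the two limits of Section 4.1. They show that neither the coefficient of $\Delta_p$ nor the upper limit $2q+2$ for $p$ can be improved.

### 4.3 Nearly Invariant Starting Subspaces

Inequality (9) is accurate on more than worst-case inputs. Let $K=\operatorname{Diag}(\Lambda_1,\Lambda_2)$ be any positive definite diagonal matrix with nonincreasing entries and $\sigma_l>\sigma_{l+1}$. Let $\mathcal X$ be the range of $\binom IZ$, where the rows of $Z$ are indexed by $j>l$. In a suitable orthonormal basis,
$$K_{\mathcal X^\perp}=\Lambda_2+Z\Lambda_1Z^T-\tfrac12\big(ZZ^T\Lambda_2+\Lambda_2ZZ^T\big)+O(\|Z\|_2^4).$$
The subspace $K^{q/2}\mathcal X$ is the graph of $\Lambda_2^{q/2}Z\Lambda_1^{-q/2}$, and its compression has the analogous expansion. For $p=2q+2$, both sides of (9) then equal
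$$(q+1)\sum_{i\le l<j}Z_{ji}^2\,\sigma_j^{2q}\big(\sigma_i^2-\sigma_j^2\big)+O(\|Z\|_2^4).$$
Their ratio tends to one as $Z\to0$.

## 5 Conclusions

The fourth-power bound for flip-flop QR is one case of a general law. After $q$ flips, the computed approximation and the first trailing block satisfy a Pythagorean inequality with exponent $2q+2$ and constant one, both of which are optimal. The worst case for each singular value is given exactly by the operation $\oplus_q$. The Schatten-norm inequality comes from a reverse pinching inequality, whose admissible functions we characterized.

Two refinements remain open. The factor $3$ in (16) was not optimized, and we do not know whether it can be replaced by $1$ for $q\ge2$. We also do not know whether (8) and (13) are consequences of a single matrix inequality, with unitary conjugates of the two terms on the right.

## 6 Appendix

### 6.1 The Truncated Residual After Several Flips

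We prove (16). Put $r=q+1\ge2$, $a=\hat\sigma_{k+1}^2$, $b=\rho_1^2$ and $\mu=\|A-A_k^{(q)}\|_2^2$. We must show that $\mu^r\le a^r+(9b)^r$.

Let $\Gamma=AA^T$ for even $q$ and $\Gamma=A^TA$ for odd $q$. Relative to $\operatorname{range}(P_q)$ and its orthogonal complement, write
$$\Gamma=\begin{pmatrix}\Theta&C\\C^T&D\end{pmatrix},\qquad\Theta=\operatorname{Diag}(\hat\sigma_1^2,\hat\sigma_2^2,\dots).$$
Then $\mu$ is the norm of the matrix $\Gamma'$ obtained by deleting the rows and columns through the first $k$ diagonal entries of $\Theta$. If there are fewer than $k$ such entries, delete them all.

Let $z$ be a unit vector orthogonal to $\operatorname{range}(P_q)$. Set $y=K^{q/2}z$ for even $q$ and $y=K^{(q-1)/2}Az$ for odd $q$. Then $y\in\mathcal X^\perp$, so
$$z^T\Gamma^q(\Gamma-bI)z=y^T(K-bI)y\le0.$$
Jensen's inequality gives $z^T\Gamma^jz\le(z^T\Gamma^rz)^{j/r}$ for $1\le j\le r$. Taking $j=q$ shows that $z^T\Gamma^rz\le b^r$. Hence the trailing blocks $M_j=(\Gamma^j)_{22}$ satisfy $\|M_j\|_2\le b^j$ for $0\le j\le r$.

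Put $B_1=D$ and $B_j=C^T\Theta^{j-2}C$ for $j\ge2$. Expanding the block product and grouping terms by their first return to the second block gives
$$M_j=\sum_{i=1}^jB_iM_{j-i}.$$
By induction, $\|B_j\|_2\le2^{j-1}b^j$ for $j\le r$. In particular,
$$\|C^T\Theta^{r-2}C\|_2\le2^{r-1}b^r. \tag{17}$$

The norm of a positive semidefinite $2\times2$ block matrix is at most the sum of the norms of its diagonal blocks. Thus $\mu\le a+b$, which settles the case $a\le8b$.

Suppose $a>8b$. Let $\mathcal I$ index the undeleted entries of $\Theta$ that exceed $a/2$, and let $C_{\mathcal I}$ consist of the corresponding rows of $C$. By (17),
$$\|C_{\mathcal I}\|_2^2\le2^{r-1}b^r(a/2)^{2-r}=\frac{a^2}8\Big(\frac{4b}a\Big)^r.$$
Partition $\Gamma'$ into $\mathcal I$ and its complement. The diagonal blocks have norms at most $a$ and $a/2+b\le5a/8$. The off-diagonal block has norm $\|C_{\mathcal I}\|_2$. Therefore
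$$\mu\le a+\frac{\|C_{\mathcal I}\|_2^2}{3a/8}\le a(1+\delta),\qquad\delta=\frac13\Big(\frac{4b}a\Big)^r.$$
Since $r\delta\le1$, we have $(1+\delta)^r\le1+2r\delta$. It follows that
$$\mu^r\le a^r+\tfrac{2r}3(4b)^r\le a^r+(9b)^r.\qquad∎$$
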